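# A Short Proof of the Uniform Inf-Sup Norm Equivalence for Stokes Flow in Domains with Periodic Pillars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stokes inf-sup constant of a dense pillar array vanishes with the period $\epsilon$, which makes $L^2$ a poor pressure norm for preconditioning. Xin, Xie, Zhang, Gong and Xu showed that the pressure norm induced by the divergence is uniformly equivalent to the $K$-functional norm of $L^2+\sigma_\epsilon H^1$, with $\sigma_\epsilon\asymp\epsilon$. Their setting, which we keep, is a planar or extruded array of Lipschitz pillars whose size is proportional to the period and which stay away from close packing.

We give a short, self-contained proof of this theorem. The minimizer of a distance-weighted $K$-functional supplies a single test velocity, whose energy is read off from the div–curl identity. Shifting the argument of a near-minimizer into the fluid then removes the weight. No Nečas inequality, Bogovskii operator or restriction operator is used. The first step also gives the distance-weighted inequality of Xin, Xie and Gong on every bounded open set, with constant $2$.

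**Keywords:** Stokes equations; perforated domains; inf-sup condition; $K$-functional; div–curl identity

## 1. Introduction

Microfluidic particle sorters drive a viscous fluid through a large array of small pillars [1]. Simulating such a device means solving the Stokes equations on the fluid part $\Omega_m$ of a box in dimension $d\in\{2,3\}$. The array has period $\epsilon$ and pillar size $a_\epsilon$, and there are $m\asymp\epsilon^{-1}$ pillars in each row.

When $a_\epsilon\asymp\epsilon$, the inf-sup constant of $\Omega_m$ is of order $m^{-1}$ [2]. A robust pressure preconditioner must therefore be built on a norm weaker than $L^2$. By the theory of operator preconditioning [3], that norm should be uniformly equivalent to

$$
\|q\|_{*,\Omega_m}=\sup_{\mathbf v\in H_0^1(\Omega_m)^d\setminus\{\mathbf 0\}}\frac{\int_{\Omega_m}q\,\nabla\cdot\mathbf v\,dx}{\|\nabla\mathbf v\|_{L^2(\Omega_m)}}.
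$$

Xin, Xie, Zhang, Gong and Xu [4, Theorem 1] identified such a norm. For Lipschitz pillars of size proportional to the period, bounded away from close packing, they obtained

$$
c\,\|q\|_{L^2+\sigma_\epsilon H^1}\le\|q\|_{*,\Omega_m}\le C\,\|q\|_{L^2+\sigma_\epsilon H^1},\qquad q\in L_0^2(\Omega_m),
\tag{1}
$$

where $\sigma_\epsilon\asymp\epsilon$ and $c,C$ do not depend on $\epsilon$. The difficult half is the lower bound. In [4] it comes from the restriction operator of Tartar and Allaire [5, 6], de Rham's theorem, and a parameter-dependent Nečas inequality on the filled box.

This paper proves the lower bound with one explicit test velocity. Let $w$ be the distance to the boundary, truncated at the pore scale, and let $\phi$ minimize $\|q-\phi\|^2+\|w\nabla\phi\|^2$. The field $\mathbf v=-w^2\nabla\phi$ has divergence $q-\phi$ and curl $-2\nabla w\wedge w\nabla\phi$, so the minimized quantity controls both. This gives the lower bound with weight $w$. Composing $\phi$ with a small shift into the fluid then replaces $w$ by a constant of order $\epsilon$.

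Related estimates have been proved by localizing the pressure. Sande, Koch, Kuchta and Mardal [7] treat slender domains through inf-sup conditions on a coarse partition. Lozinski [8, Lemma 7] applies Bogovskii operators on cells and pairs of cells of a perforated domain, and controls a norm built from jumps of cell means. Closest to the present work, Xin, Xie and Gong [9, Theorem 3.1] introduced the distance-weighted $K$-functional and bounded it by the inf-sup norm on every bounded connected open set. They use a Whitney covering, the Nečas inequality on each cube, localization of the negative norm and a partition of unity. Lemma 3 below replaces all four ingredients by one orthogonal projection. Since the weight vanishes on the boundary, a further step is needed to reach (1), and Lemma 5 supplies it.

Several of our devices have classical antecedents. Integration by parts against the squared distance appears in the Kondratiev–Oleinik proof of Korn's inequality [10]. It also underlies Zsuppán's bound of the Friedrichs–Velte constant by four times the improved Poincaré constant [11, Lemma 3.1], and Lemma 3 can be viewed as a $K$-functional counterpart of that bound. Lemma 5 is a pore-scale form of the improved Poincaré inequality of Boas and Straube [12]. Its proof uses the uniform cone property [13] and a transversal vector field, as in [14, Lemma 1.5.1.9]. None of these results is assumed here. We use only Hilbert-space projection, Plancherel's theorem, the Poincaré inequality on a disk, and the calculus of Lipschitz functions.

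The contributions are as follows.

1. **An elementary proof of the equivalence.** Theorem 1 establishes (1) under the hypotheses of [4], for both $d=2$ and $d=3$.
2. **An explicit weighted estimate.** Lemma 3 gives the inequality of [9] with constant $2$, on every bounded open set and in every dimension.
3. **Uniformity in the time step.** For the same arrays, Theorem 6 recovers the backward-Euler equivalence of [4] without the $L^2$-stability hypothesis on the restriction operator made there.

Section 2 fixes the geometry and notation, Section 3 contains the proofs, and Section 4 concludes.

## 2. Mathematical Description of the Problem

**Notation.** We take $0<\epsilon\le1$ and write $f\asymp g$ when $f/g$ lies between two positive constants independent of $\epsilon$. Balls $B(x,r)$ are open. A norm without subscript is the $L^2$ norm over the domain under discussion.

### 2.1. Geometry of the pillar array

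Let $\Omega_{xy}=(0,L_x)\times(0,L_y)$ be a fixed rectangle. For a row shift $\delta\in[0,1)$, put $\hat{\mathbf e}_1=(1,\delta)$ and $\hat{\mathbf e}_2=(0,1)$. Let $P_0$ be the open parallelogram centered at the origin that these vectors span. The nodes and cells of the array are

$$
\mathbf x_{i,j}=\epsilon(i\hat{\mathbf e}_1+j\hat{\mathbf e}_2),\qquad P_\epsilon^{i,j}=\mathbf x_{i,j}+\epsilon P_0,\qquad (i,j)\in\mathbb Z^2.
$$

A cell is *active* if its closure lies in $\Omega_{xy}$. Each active cell carries the pillar $\mathbf x_{i,j}+a_\epsilon T$. Here $T\subset\mathbb R^2$ is a fixed compact set with Lipschitz boundary, that is, $T$ is locally the region on one side of a Lipschitz graph.

For $d=2$, the fluid domain $\Omega_m$ is $\Omega_{xy}$ with these pillars removed. For $d=3$, it is the product of that planar domain with a fixed interval $(0,L_z)$. We assume:

- **(G1)** *Obstacle shape.* $B(0,r_0)\subset T\subset\overline{B(0,R_0)}$ for some $0<r_0\le R_0$.
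- **(G2)** *Separation.* $\kappa:=\sup_\epsilon a_\epsilon R_0/\epsilon<\tfrac12$.
- **(G3)** *Proportional holes.* $a_\epsilon\asymp\epsilon$ and $\sigma_\epsilon:=\epsilon|\log(a_\epsilon/\epsilon)|^{1/2}\asymp\epsilon$.

Condition (G3) is the regime in which the main result of [4] is set; see the end of Section 2.1 there. The other conditions imposed on $T$ in [4], such as connectedness, will not be needed.

Distinct nodes are at least $\epsilon$ apart. The closure of an active cell contains $\mathbf x_{i,j}\pm\epsilon\hat{\mathbf e}_1/2$ and $\mathbf x_{i,j}\pm\epsilon\hat{\mathbf e}_2/2$, so its node is farther than $\epsilon/2$ from $\partial\Omega_{xy}$. By (G2), therefore,

$$
\text{the pillars and }\mathbb R^2\setminus\Omega_{xy}\text{ are at mutual distance at least }(\tfrac12-\kappa)\epsilon .
\tag{2}
$$

### 2.2. The Stokes problem and the div–curl identity

The no-slip Stokes problem $-\Delta\mathbf u+\nabla p=\mathbf f$, $\nabla\cdot\mathbf u=0$ is posed with velocities in $H_0^1(\Omega_m)^d$ and pressures in the mean-zero space $L_0^2(\Omega_m)$. Its stability is governed by the pairing $\int q\,\nabla\cdot\mathbf v$.

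For vectors $\xi,\eta$, write $\xi\wedge\eta=(\xi_i\eta_j-\xi_j\eta_i)_{i<j}$, and set $\operatorname{curl}\mathbf v=\nabla\wedge\mathbf v$. For real $\xi$ and complex $\eta$ one has

$$
|\xi|^2|\eta|^2=|\xi\cdot\eta|^2+|\xi\wedge\eta|^2 .
$$

Apply this with $\eta=\hat{\mathbf v}(\xi)$ and use Plancherel's theorem. It follows that if $\mathbf v$ and its distributional divergence and curl are square integrable on $\mathbb R^d$, then $\mathbf v\in H^1(\mathbb R^d)^d$ and

$$
\|\nabla\mathbf v\|_{L^2(\mathbb R^d)}^2=\|\nabla\cdot\mathbf v\|_{L^2(\mathbb R^d)}^2+\|\operatorname{curl}\mathbf v\|_{L^2(\mathbb R^d)}^2 .
\tag{3}
$$

## 3. Norm Equivalence in the Perforated Domain

### 3.1. Pressure norms and the main theorem

For $s>0$, the $K$-functional norm is

$$
\|q\|_{L^2+sH^1}=\inf_{\psi\in H^1(\Omega_m)}\bigl(\|q-\psi\|^2+s^2\|\nabla\psi\|^2\bigr)^{1/2}.
$$

**Theorem 1** ([4, Theorem 1]). *Let $d\in\{2,3\}$ and assume (G1)–(G3). There are $c,C>0$, independent of $\epsilon$, such that*

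$$
c\,\|q\|_{L^2+\sigma_\epsilon H^1}\le\|q\|_{*,\Omega_m}\le C\,\|q\|_{L^2+\sigma_\epsilon H^1}\qquad\text{for all }q\in L_0^2(\Omega_m).
$$

**Roadmap of the proof.** Section 3.2 gives the upper bound by the same integration by parts as in [4]. Section 3.3 constructs the test velocity and uses no geometry. Section 3.4 removes the distance weight and involves no velocities. Section 3.5 combines the two steps.

### 3.2. Upper bound

We include a proof of the standard pore-scale Poincaré inequality.

**Lemma 2** (Poincaré inequality). *There is $C_P$, independent of $\epsilon$, such that $\|u\|\le C_P\,\sigma_\epsilon\|\nabla u\|$ for all $u\in H_0^1(\Omega_m)$.*

*Proof.* Let $d=2$ and extend $u$ by zero. Any $y\in\mathbb R^2$ lies in a closed cell, whose diameter is at most $\sqrt5\,\epsilon$. If the cell is active, $u$ vanishes on the disk of radius $r_0a_\epsilon$ about its node. Otherwise the closed cell contains a point outside $\Omega_{xy}$, and $u$ vanishes on a half-disk of radius $\epsilon/2$ about that point.

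In both cases $u$ vanishes on a fixed fraction of $B(y,3\epsilon)$. The Poincaré inequality on this disk gives

$$
\int_{B(y,3\epsilon)}u^2\le C\epsilon^2\int_{B(y,3\epsilon)}|\nabla u|^2 .
$$

Integrate over $y\in\mathbb R^2$ and use $\sigma_\epsilon\asymp\epsilon$. For $d=3$, apply the planar inequality on horizontal slices. ∎

*Proof of Theorem 1, upper bound.* For $\mathbf v\in H_0^1(\Omega_m)^d$ and $\psi\in H^1(\Omega_m)$,

$$
\int q\,\nabla\cdot\mathbf v=\int(q-\psi)\,\nabla\cdot\mathbf v-\int\nabla\psi\cdot\mathbf v .
$$

By (3), $\|\nabla\cdot\mathbf v\|\le\|\nabla\mathbf v\|$. Applying Cauchy–Schwarz and minimizing over $\psi$, we obtain for every $s>0$

$$
\int q\,\nabla\cdot\mathbf v\le\|q\|_{L^2+sH^1}\bigl(\|\nabla\mathbf v\|^2+s^{-2}\|\mathbf v\|^2\bigr)^{1/2}.
\tag{4}
$$

With $s=\sigma_\epsilon$, Lemma 2 gives the upper bound with $C=(1+C_P^2)^{1/2}$. ∎

### 3.3. The weighted minimizer and its test velocity

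In this subsection $D\subset\mathbb R^d$ is any bounded open set, in any dimension, and $\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus D)$. Let $w$ be a $1$-Lipschitz function on $\mathbb R^d$ with $0\le w\le\rho$. For $q\in L^2(D)$ define

$$
K_w(q)=\inf_{\phi\in C_c^\infty(\mathbb R^d)}\bigl(\|q-\phi\|^2+\|w\nabla\phi\|^2\bigr)^{1/2}.
$$

**Lemma 3** (Test velocity). *For every $q\in L^2(D)$ there is $\mathbf v\in H_0^1(D)^d$ with*

$$
\int_Dq\,\nabla\cdot\mathbf v=K_w(q)^2,\qquad\|\nabla\mathbf v\|\le2K_w(q),\qquad\|\mathbf v\|\le\|w\|_{L^\infty}K_w(q).
$$

*In particular, $K_w(q)\le2\|q\|_{*,D}$.*

*Proof.* In $L^2(D)\times L^2(D)^d$, let $(p,\mathbf G)$ be the orthogonal projection of $(q,\mathbf 0)$ onto the closure of the subspace

$$
\{(\phi,w\nabla\phi):\phi\in C_c^\infty(\mathbb R^d)\}.
$$

Put $g=q-p$. The residual $(g,-\mathbf G)$ has norm $K_w(q)$ and is orthogonal to $(p,\mathbf G)$, so

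$$
K_w(q)^2=\|g\|^2+\|\mathbf G\|^2=\int_Dqg .
\tag{5}
$$

Extend $g$ and $\mathbf G$ by zero, and set $\mathbf v=-w\mathbf G$.

*Divergence.* Orthogonality of the residual to $(\phi,w\nabla\phi)$ reads $\int g\phi=-\int\mathbf v\cdot\nabla\phi$ for all $\phi\in C_c^\infty(\mathbb R^d)$. Thus $\nabla\cdot\mathbf v=g$ on all of $\mathbb R^d$.

*Curl.* Choose $\phi_n\in C_c^\infty(\mathbb R^d)$ with $w\nabla\phi_n\to\mathbf G$ in $L^2$. Since $\operatorname{curl}(w^2\nabla\phi_n)=2\nabla w\wedge w\nabla\phi_n$, passing to the limit in distributions gives $\operatorname{curl}\mathbf v=-2\nabla w\wedge\mathbf G$ on all of $\mathbb R^d$.

By (3), $\mathbf v\in H^1(\mathbb R^d)^d$ and

$$
\|\nabla\mathbf v\|^2\le\|g\|^2+4\|\mathbf G\|^2\le4K_w(q)^2 .
$$

*Boundary values.* The cutoff $\chi_n=\min\{1,(n\rho-1)_+\}$ has compact support in $D$. Since $|\mathbf v|\le\rho|\mathbf G|$, we have

$$
|\mathbf v|\,|\nabla\chi_n|\le2|\mathbf G|\,\mathbf 1_{\{0<\rho\le2/n\}}\longrightarrow0\quad\text{in }L^2 .
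$$

Hence $\chi_n\mathbf v\to\mathbf v$ in $H^1(D)^d$, and $\mathbf v\in H_0^1(D)^d$. The remaining assertions follow from (5). ∎

**Remark 1.** For $w=\rho$, Lemma 3 gives [9, Theorem 3.1] with constant $2$, because smooth functions are admissible competitors in the infimum used there.

### 3.4. Removing the weight by an inward shift

From now on $D=\Omega_m$. We first record the only geometric fact that the lower bound needs.

**Lemma 4** (Inward field). *There are $\gamma\in(0,1]$ independent of $\epsilon$, a length $\ell_0\asymp\epsilon$, and a Lipschitz field $X:\mathbb R^d\to\mathbb R^d$ such that $|X|\le1$, $\;d\,\ell_0\operatorname{Lip}(X)\le\gamma/2$, and*

$$
\rho\bigl(x+tX(x)\bigr)\ge\rho(x)+\gamma t\qquad\text{whenever }0<\rho(x)\le\ell_0\text{ and }0\le t\le\ell_0 .
\tag{6}
$$

*Proof.* Say that an open set $U$ has the *cone property with parameters $(\gamma,r)$*, where $\gamma\le1$, if each point $z$ of the ambient space has a vector $e_z$ with $|e_z|\le1$ and

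$$
x+tB(e_z,\gamma)\subset U\qquad\text{for all }x\in U\cap B(z,r),\ 0<t<r .
\tag{7}
$$

The condition at $z$ involves only $U\cap B(z,3r)$, and it persists when $\gamma$ or $r$ is decreased.

*Step 1: $\Omega_m$ has the cone property with $\gamma$ fixed and $r\asymp\epsilon$.* We use three observations.

- An interval of length $L$ has parameters $(1,L/6)$: let $e_z=\pm1$ point toward its midpoint.
- A product of two sets with parameters $(\gamma,r)$ has parameters $(\gamma/2,r)$: take $e=(e',e'')/2$.
- The set $\mathbb R^2\setminus T$ has some parameters $(\gamma_T,r_T)$. Indeed, by compactness, every sufficiently small ball meeting $\partial T$ lies in a chart where this set is the region above an $M$-Lipschitz graph, with $M$ fixed. Take the upward unit vector of the chart and $\gamma_T=(1+M^2)^{-1/2}$.

By scaling, the exterior of each planar pillar has parameters $(\gamma_T,r_Ta_\epsilon)$. If $6r\le(\frac12-\kappa)\epsilon$, then by (2) a disk of radius $3r$ meets at most one of the pillars or the exterior of the rectangle, and never both. This proves the claim for $d=2$. Taking the product with $(0,L_z)$ proves it for $d=3$.

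*Step 2: interpolation of the directions.* On a grid of cubes of diameter $r/4$, let $X$ be the multilinear interpolant of the nodal values $e_z$. Then $|X|\le1$ and $\operatorname{Lip}(X)\le8d/r$. Set $\ell_0=\gamma r/(16d^2)$, which gives the stated Lipschitz bound and $\ell_0\le r/4$.

Let $x,t$ be as in (6), with $t>0$. Write $X(x)=\sum_z\lambda_ze_z$, a convex combination over the vertices of a cube containing $x$. For $y\in B(x,\rho(x))\subset\Omega_m$ and $|b|<\gamma$, move from $y$ to $y+t(X(x)+b)$ by the successive steps $t\lambda_z(e_z+b)$. Their total length is at most $r/2$, so every intermediate point lies in $B(z,r)$ for each of these vertices. By (7), every step ends in $\Omega_m$. The endpoints fill the ball $B(x+tX(x),\rho(x)+\gamma t)$, which proves (6). ∎

**Lemma 5** (Inward shift). *Let $0<\ell\le\ell_0$ and $w=\min\{\rho,\ell\}$. For every $\phi\in C_c^\infty(\mathbb R^d)$ there is $\psi\in H^1(\Omega_m)$ with*

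$$
\|\phi-\psi\|+\ell\,\|\nabla\psi\|\le C_\gamma\|w\nabla\phi\|,\qquad C_\gamma=2^{d+5}\gamma^{-2}.
$$

*Proof.* Define

$$
\Psi(x)=x+\tfrac12\bigl(\ell-w(x)\bigr)X(x),\qquad\psi=\phi\circ\Psi .
$$

The map $\Psi-\mathrm{id}$ has Lipschitz constant at most $\frac12(1+\ell\operatorname{Lip}(X))\le\frac34$. Hence $\Psi$ is injective and $2$-Lipschitz, with Jacobian at least $4^{-d}$ in absolute value.

Where $\rho\ge\ell$, the map $\Psi$ is the identity. Where $0<\rho<\ell$, (6) gives $\rho\circ\Psi\ge\rho+\frac\gamma2(\ell-\rho)\ge\gamma\ell/2$. Therefore $w\circ\Psi\ge\gamma\ell/2$ throughout $\Omega_m$, and

$$
\ell\,|\nabla\psi|\le4\gamma^{-1}\,|w\nabla\phi|\circ\Psi\qquad\text{a.e. in }\Omega_m .
$$

Changing variables, we find

$$
\ell\,\|\nabla\psi\|\le2^{d+2}\gamma^{-1}\|w\nabla\phi\| .
\tag{8}
$$

The difference $f=\phi-\psi$ vanishes where $\rho\ge\ell$. On the layer $\{0<\rho<\ell\}$, differentiating (6) at $t=0$ gives $X\cdot\nabla w\ge\gamma$ almost everywhere. So on this layer

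$$
\nabla\cdot(wX)\ge\gamma-d\,\ell\operatorname{Lip}(X)\ge\gamma/2 .
$$

The Lipschitz field $f^2wX$ vanishes outside $\Omega_m$, so its divergence has integral zero. Consequently

$$
\frac\gamma2\|f\|^2\le\int_{\Omega_m}f^2\,\nabla\cdot(wX)=-2\int_{\Omega_m}f\,wX\cdot\nabla f\le2\|f\|\,\|w\nabla f\| .
$$

Since $w\le\ell$, this gives $\|f\|\le4\gamma^{-1}\bigl(\|w\nabla\phi\|+\ell\|\nabla\psi\|\bigr)$. Together with (8), this proves the lemma. ∎

### 3.5. Proof of the lower bound

*Proof of Theorem 1, lower bound.* Let $\ell$, $w$, $\phi$ and $\psi$ be as in Lemma 5. Then

$$
\|q\|_{L^2+\ell H^1}\le\|q-\psi\|+\ell\|\nabla\psi\|\le\|q-\phi\|+C_\gamma\|w\nabla\phi\| .
$$

Minimizing over $\phi$ gives $\|q\|_{L^2+\ell H^1}\le2C_\gamma K_w(q)$. Hence, for every $s>0$,

$$
\|q\|_{L^2+sH^1}\le2C_\gamma\max\{1,s/\ell\}\,K_w(q).
\tag{9}
$$

Take $\ell=\ell_0$ and $s=\sigma_\epsilon$. Lemma 3 now yields

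$$
\|q\|_{L^2+\sigma_\epsilon H^1}\le4C_\gamma\max\{1,\sigma_\epsilon/\ell_0\}\,\|q\|_{*,\Omega_m}.
$$

The ratio $\sigma_\epsilon/\ell_0$ is bounded, because both lengths are comparable to $\epsilon$. ∎

### 3.6. The time-discrete Stokes problem

For a backward-Euler step $\tau>0$ and viscosity $\mu>0$, put

$$
\|\mathbf v\|_\tau^2=\|\nabla\mathbf v\|^2+(\tau\mu)^{-1}\|\mathbf v\|^2,\qquad\sigma_{\epsilon,\tau}=\bigl(\sigma_\epsilon^{-2}+(\tau\mu)^{-1}\bigr)^{-1/2}.
$$

Let $\|q\|_{*,\Omega_m,\tau}$ be the inf-sup norm with $\|\mathbf v\|_\tau$ in the denominator. The next result is [4, Theorem 9], without its additional hypothesis on the restriction operator.

**Theorem 6.** *Let $d\in\{2,3\}$ and assume (G1)–(G3). There are $c,C>0$, independent of $\epsilon$, $\tau$ and $\mu$, such that*

$$
c\,\|q\|_{L^2+\sigma_{\epsilon,\tau}H^1}\le\|q\|_{*,\Omega_m,\tau}\le C\,\|q\|_{L^2+\sigma_{\epsilon,\tau}H^1}\qquad\text{for all }q\in L_0^2(\Omega_m).
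$$

*Proof.* Write $s=\sigma_{\epsilon,\tau}$. Lemma 2 gives $\|\nabla\mathbf v\|^2+s^{-2}\|\mathbf v\|^2\le(1+C_P^2)\|\mathbf v\|_\tau^2$, so the upper bound follows from (4).

For the lower bound, take $\ell=\min\{\ell_0,s\}$ and $w=\min\{\rho,\ell\}$. Since $\ell^2\le\tau\mu$, the velocity of Lemma 3 satisfies $\|\mathbf v\|_\tau^2\le5K_w(q)^2$. Hence $K_w(q)\le\sqrt5\,\|q\|_{*,\Omega_m,\tau}$. Now apply (9), noting that $s/\ell\le\max\{1,\sigma_\epsilon/\ell_0\}$. ∎

## 4. Conclusion

For planar and extruded arrays of proportional, separated Lipschitz pillars, the equivalence (1) follows from two short estimates. The div–curl identity controls a distance-weighted $K$-functional on any bounded open set, and an inward shift removes the weight. The lower bound uses the array only through its cone property at scale $\epsilon$, so periodicity plays no role in it.

The finite element equivalence of [4, Corollary 8] relies only on the statement of Theorem 1 and a uniform Fortin operator, so it applies unchanged under that assumption. As in the main result of [4], we claim no uniformity for vanishing holes, $a_\epsilon/\epsilon\to0$, or in the close-packing limit $\kappa\uparrow\frac12$.

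## References

[1] L. R. Huang, E. C. Cox, R. H. Austin, J. C. Sturm, Continuous particle separation through deterministic lateral displacement, *Science* 304 (2004) 987–990.

[2] Q. Xin, S. Gong, J. Xu, Sharp inf-sup estimate for the Stokes equation in tight domains with periodic pillars and some numerical implications, arXiv:2604.12643 (2026).

[3] K.-A. Mardal, R. Winther, Preconditioning discretizations of systems of partial differential equations, *Numer. Linear Algebra Appl.* 18 (2011) 1–40.

[4] Q. Xin, Y. Xie, C.-S. Zhang, S. Gong, J. Xu, Uniform inf-sup norm equivalence and robust operator preconditioning for Stokes flow in tight domains with periodic pillars, arXiv:2609.06999 (2026).

[5] L. Tartar, Incompressible fluid flow in a porous medium: convergence of the homogenization process, appendix to E. Sánchez-Palencia, *Non-Homogeneous Media and Vibration Theory*, Lecture Notes in Physics 127, Springer, 1980.

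[6] G. Allaire, Homogenization of the Navier–Stokes equations in open sets perforated with tiny holes I, II, *Arch. Rational Mech. Anal.* 113 (1991) 209–259, 261–298.

[7] E. Sande, T. Koch, M. Kuchta, K.-A. Mardal, On a robust inf-sup condition for the Stokes problem in slender domains – with application to preconditioning, arXiv:2510.24590 (2025).

[8] A. Lozinski, Quantitative homogenization of Stokes flow in a perforated domain under low regularity of data and geometry, arXiv:2611.21037 (2026).

[9] Q. Xin, Y. Xie, S. Gong, A geometry-robust Nečas-type inequality for Stokes preconditioning, arXiv:2611.11442 (2026).

[10] V. A. Kondratiev, O. A. Oleinik, On Korn's inequalities, *C. R. Acad. Sci. Paris Sér. I* 308 (1989) 483–487.

[11] S. Zsuppán, On connections between domain specific constants in some norm inequalities, arXiv:1712.04153 (2017).

[12] H. P. Boas, E. J. Straube, Integral inequalities of Hardy and Poincaré type, *Proc. Amer. Math. Soc.* 103 (1988) 172–176.

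[13] D. Chenais, On the existence of a solution in a domain identification problem, *J. Math. Anal. Appl.* 52 (1975) 189–219.

[14] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
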